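\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ac}{\alpha_{\mathrm{crit}}}

\title{The critical step size for the mean iterate of\\ mini-batch gradient descent with random reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lok, Sonthalia and Rebrova described the mean iterate of mini-batch gradient descent with random reshuffling for least squares, and observed that it can converge when linearly scaled full-batch gradient descent diverges. We determine how far this effect extends in their Gaussian model, with $p/n\to\gamma$, when the number of batches $B$ and the batch size both grow. We find the exact exponential rate, in $B$, of the norm of the averaged epoch matrix. For $\gamma<1$, the critical step size of the mean iterate tends to an explicit positive constant, which equals $1$ at $\gamma=1/e$. For $\gamma>1$, it is of order $1/B$. The iterates themselves lose stability at $2/(\gamma B)$. Thus, for $\gamma<1$, there is an interval of step sizes on which every ordering diverges while the mean iterate asymptotically reaches the least squares estimator in one epoch. We also obtain the limiting spectrum of the averaged dynamics under linear scaling in closed form.
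\end{abstract}

\section{Introduction}

Stochastic gradient methods usually pass through the training data in epochs, visiting each mini-batch once in a fresh random order. This scheme, known as \emph{random reshuffling}, makes the steps within an epoch dependent. One way to isolate its systematic effect is to average over the orders and study the resulting \emph{mean iterate} \cite{SDBD21,Ben23}.

For least squares regression, Lok, Sonthalia and Rebrova \cite{LSR24} gave exact formulas for the mean iterate and its generalization error in terms of a non-commutative polynomial $Z$ in the mini-batch covariance matrices. For two batches, they proved that the mean iterate converges with step size $\alpha$ if full-batch gradient descent converges with step size $2\alpha$, and showed numerically that the converse fails. They also noted that the risk of the mean iterate is a lower bound for the expected risk of the algorithm. Finding analytical expressions for $Z$ with high-dimensional Gaussian data was left as an open question.

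In this paper, we ask how far these results can be improved. How large can the step size be before the mean iterate diverges? And when it converges, does its risk also control that of the algorithm from above? We answer both questions for Gaussian data split into many batches.

\paragraph{Contributions.}
Consider $n$ samples in dimension $p$, with $p/n\to\gamma$, and $B$ mini-batches.
\begin{itemize}
\item \textbf{A sharp limit on the step size.}
We prove matching upper and lower bounds showing that the averaged epoch matrix has norm $(\rho_\gamma(\alpha)+o(1))^B$, where
\begin{equation}\label{eq:rho}
\rho_\gamma(\alpha):=\max_{0\le s\le1}\big(|1-\alpha|\,s+\alpha\sqrt\gamma\big)\,e^{(1-s^2)/2}
\end{equation}
(Theorem~\ref{thm:rate}). For $\gamma<1$, the critical step size tends to the positive root of $\rho_\gamma=1$. This is larger than linear scaling suggests by a factor of order $B$. For $\gamma>1$, only a constant factor can be gained (Theorem~\ref{thm:crit}).

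\item \textbf{Separation between the mean iterate and the algorithm.}
The iterates are unstable above $2/(\gamma B)$ for all orders of the batches (Proposition~\ref{prop:paths}). Yet for $\gamma<1$, at every constant step size below the critical one, the mean iterate attains the risk of ordinary least squares after one epoch (Theorem~\ref{thm:risk}). Hence the lower bound on the risk in \cite{LSR24} has no converse under their convergence condition.

\item \textbf{The spectrum in closed form.}
Under linear scaling, $Z$ is close in operator norm to an explicit function of the sample covariance matrix (Theorem~\ref{thm:closed}). This answers the open question above in the many-batch limit. It also shows that batching can enlarge a positive fraction of the eigenvalues.
\end{itemize}

\subsection{Related works}

\paragraph{Step sizes for random reshuffling.}
Recent guarantees for smooth convex problems allow step sizes of order $1/L$, where $L$ is the largest smoothness constant of a component \cite{LiuZ26a,LiuZ26b}. In our model $L\sim\gamma B$, so these step sizes are of order $1/B$. Our threshold for the mean iterate lies where each individual step has norm of order $B$, and convergence is due to cancellation between orders.

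\paragraph{Averages of matrix products.}
Recht and R\'e \cite{RR12} conjectured that averaging a product of positive semidefinite matrices over all orders gives a norm no larger than sampling with replacement does. This is false in general \cite{LL20,DeS20}. It holds for factors near the identity \cite{Pen26}, and the optimal range is $\alpha L\lesssim B^{-1/2}$ \cite{LiuX26}. Deviation bounds for a related symmetrized average of random matrices, with products much shorter than the number of matrices, appear in \cite{AJZ18}. Our products have full length, and their factors are indefinite and far from the identity.

\paragraph{Gaussian least squares.}
The closest work is \cite[Section~3.3.2]{LSR24}, which computes the limiting spectrum of $Z$ numerically for $B=2$. De Sa, Ahle, Bulatov and R\'e \cite{DABR26} use free probability to obtain exact constants for single-shuffle and flip-flop orders on square Gaussian systems, at step sizes where each step is non-expansive. Neither work determines the stability threshold of the average over orders.

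\paragraph{Random matrix techniques.}
Our main estimate is a finite-dimensional inequality in the spirit of Haagerup's \cite{Haa79}, comparing operator and Hilbert--Schmidt norms. Kargin \cite{Kar07} showed that these norms have the same exponential rate for an ordered product of free variables. We need the comparison for a sum over orders, with a degree that may be almost as large as the dimension. We count diagrams by suppressing vertices of degree two, as in \cite{FS10}. The lower bound uses Frieze's idea of combining a weak second moment estimate with concentration \cite{Fri90}. The connection between sums over distinct indices and orthogonal polynomials, which underlies Theorem~\ref{thm:closed}, is known for free Poisson processes \cite{Ans00}.

\section{Model}

We use the model of \cite{LSR24}. The data are $X\in\mathbb R^{n\times p}$ and $y=X\beta_*+\eta$, where $\eta$ has mean zero and covariance $\sigma^2I$ given $X$. The rows are divided into $B$ fixed mini-batches $(X_b,y_b)$ of size $m=n/B$. Write $W=X^\top X/n$ and $W_b=X_b^\top X_b/m$. Each epoch applies the updates
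\[
\beta\leftarrow\beta-\frac{\alpha}{m}X_b^\top(X_b\beta-y_b),\qquad b=1,\dots,B,
\]
in an independent, uniformly random order. Let $\beta_k$ be the iterate after $k$ epochs, and let $\bar\beta_k$ be its expectation over the orders. Define the \emph{averaged epoch matrix}
\[
T=T(\alpha):=\frac1{B!}\sum_{\tau\in S_B}(I-\alpha W_{\tau(B)})\cdots(I-\alpha W_{\tau(1)}).
\]
It is shown in \cite[Appendix~B.1]{LSR24} that
\begin{equation}\label{eq:rec}
\bar\beta_k-\beta_*=T(\bar\beta_{k-1}-\beta_*)+N\eta,\qquad NX=I-T=B\alpha Z(\alpha),
\end{equation}
where the last equality may be taken as the definition of $Z$, and
\begin{equation}\label{eq:N}
N=\frac{B\alpha}{n}\big[\Pi_1X_1^\top,\dots,\Pi_BX_B^\top\big],\qquad
\Pi_b=\sum_{\ell=0}^{B-1}\frac{(-\alpha)^\ell}{(\ell+1)!}\sum_{\substack{b_1,\dots,b_\ell\ne b\\ \text{distinct}}}W_{b_1}\cdots W_{b_\ell}.
\end{equation}
The matrix $T$ is symmetric and is the identity on the nullspace of $X$, and $N$ maps into the row space of $X$. Let $P$ be the orthogonal projector onto this row space, and let $\|\cdot\|$ denote the operator norm. The mean iterate always converges if $\|TP\|<1$, and it diverges for almost every $\beta_0$ if $\|TP\|>1$. We therefore define the \emph{critical step size}
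\[
\ac:=\inf\{\alpha>0:\|T(\alpha)P\|\ge1\}.
\]

Unless stated otherwise, we assume that $X$ has i.i.d.\ standard Gaussian entries and that
\begin{equation}\label{eq:regime}
\gamma_n:=p/n\to\gamma\in(0,\infty),\qquad B\to\infty,\qquad m\to\infty.
\end{equation}
No relation between the growth of $B$ and that of $m$ is required. The generalization error is then $R_X(\beta)=\E_\eta[\|\beta-\beta_*\|^2\mid X]$. Limits of random quantities are in probability, and ``with high probability'' means with probability tending to one.

\paragraph{Outline.}
Section~\ref{sec:train} gives the growth rate and the critical step size. Section~\ref{sec:gen} concerns the generalization error, and Section~\ref{sec:spec} describes $Z$ under linear scaling. All proofs are in the appendices.

\section{Analysis of the mean iterate with many mini-batches}

We begin with the properties of the function $\rho_\gamma$ in \eqref{eq:rho}.

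\begin{lemma}\label{lem:rho}
The function $\rho_\gamma(\alpha)$ is continuous in $(\gamma,\alpha)$ and convex in $\alpha\ge0$, with $\rho_\gamma(0)=1$. If $\gamma\ge1$, then $\rho_\gamma(\alpha)>1$ for all $\alpha>0$. If $\gamma<1$, then
\[
\min_{\alpha\ge0}\rho_\gamma(\alpha)=\rho_\gamma(1-\gamma)=\sqrt{\gamma e^{1-\gamma}}<1,
\]
and there is $\alpha_*=\alpha_*(\gamma)>0$ such that $\rho_\gamma<1$ on $(0,\alpha_*)$ and $\rho_\gamma>1$ on $(\alpha_*,\infty)$. For some $x\in(0,1]$,
\begin{equation}\label{eq:curve}
\alpha_*=1\pm\sqrt{(1-x)e^{-x}},\qquad \gamma=x^2e^{-x}/\alpha_*^2,
\end{equation}
with the plus sign if $\gamma\le1/e$ and the minus sign otherwise.
\end{lemma}

For example, $\alpha_*(1/e)=1$ and $\alpha_*(1/4)\approx1.17$. Moreover, $\alpha_*(\gamma)$ tends to $2$ as $\gamma\downarrow0$ and to $0$ as $\gamma\uparrow1$.

\subsection{Stability of the training dynamics}\label{sec:train}

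Our first result identifies $\rho_\gamma(\alpha)$ as the factor by which the averaged dynamics contract or expand per mini-batch step.

\begin{theorem}\label{thm:rate}
For every fixed $\alpha>0$,
\[
\|T(\alpha)\|^{1/B}\to\rho_\gamma(\alpha)\qquad\text{and}\qquad\Big(\frac1p\Tr T(\alpha)^2\Big)^{1/(2B)}\to\rho_\gamma(\alpha).
\]
\end{theorem}

The proof, in Appendix~\ref{app:rate}, expands $T$ into orthogonal components of degrees $0,\dots,B$ in the centered matrices $W_b-I$. The dominant degree is proportional to $B$. At such degrees, the constraint that no batch is repeated changes the exponential rate, so it has to be retained in all the moment estimates.

To locate $\ac$, we must also rule out instability at all smaller scales of $\alpha$. The result has a transition at the interpolation threshold $p=n$.

\begin{theorem}\label{thm:crit}
\begin{enumerate}
\item[(i)] If $\gamma<1$, then $\ac\to\alpha_*(\gamma)$.
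\item[(ii)] If $\gamma>1$, then for every $\eps>0$, with high probability,
\[
\frac{2-\eps}{\gamma}\le B\ac\le\frac{2}{\gamma-\sqrt\gamma}.
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:crit}. For $\gamma=1$, Theorem~\ref{thm:rate} shows that $\ac\to0$, but we do not determine its order.

\subsubsection{Comparison with other dynamics}

\paragraph{Full-batch gradient descent and sampling with replacement.}
The analogue for $B$ batches of the sufficient condition in \cite[Proposition~3.8]{LSR24} is $B\alpha<2/\|W\|$, where $\|W\|\to(1+\sqrt\gamma)^2$. By Theorem~\ref{thm:crit}, this condition can be relaxed by a factor of order $B$ when $\gamma<1$, and by at most a constant factor when $\gamma>1$.

With replacement, the averaged epoch matrix is $(I-\alpha W)^B$. Its threshold tends to $2/(1+\sqrt\gamma)^2$ for every $\gamma$, so the transition is specific to reshuffling. Neither threshold dominates the other: reshuffling has the larger one at $\gamma=1/e$ and the smaller one near $\gamma=1$. After tuning $\alpha$, however, the mean iterate of reshuffling has the better rate per step for all $\gamma<1$, since $\sqrt{\gamma e^{1-\gamma}}<2\sqrt\gamma/(1+\gamma)$.

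\paragraph{Individual trajectories.}
The stability of the iterates themselves is settled by an elementary volume argument, given in Appendix~\ref{app:paths}.

\begin{proposition}\label{prop:paths}
Fix $\eps\in(0,1)$ and let $\theta=(1+\eps/2)^{n/p}$. With high probability, the following hold for all $\alpha>0$, all responses and all sequences of orders.
\begin{enumerate}
\item[(i)] If $\gamma B\alpha\le2-\eps$, then every epoch is a strict contraction on the row space of $X$. In particular, $\|TP\|<1$.
\item[(ii)] If $\gamma B\alpha\ge2+\eps$, then $\|\beta_k\|\to\infty$ exponentially fast for Lebesgue-almost every $\beta_0$. The average of $\|\beta_k-\beta_*\|^2$ over unit vectors $\beta_0-\beta_*$ is at least $\theta^{2k}$.
\end{enumerate}
\end{proposition}

The exact constant $\alpha_*(\gamma)$ is proved for growing batch size, but the gap between the two thresholds does not require this. With batches of size one, it is a factor of order at least $n$.

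\begin{proposition}\label{prop:bounded}
Suppose that $m$ is bounded in \eqref{eq:regime}. Then Theorem~\ref{thm:crit}(ii), Proposition~\ref{prop:paths} and Theorem~\ref{thm:closed} below still hold. If $\gamma<1$, there is $c(\gamma)>0$ such that $\ac\ge c(\gamma)$ with high probability.
\end{proposition}

\subsection{Generalization error at large step sizes}\label{sec:gen}

One might expect the instability of the trajectories to show up in the mean iterate as amplified label noise. The next result, proved in Appendix~\ref{app:risk}, shows that it does not. Here $X^\dagger y$ is the ordinary least squares estimator.

\begin{theorem}\label{thm:risk}
Let $\gamma<1$, fix $\sigma$ and $\alpha\in(0,\alpha_*(\gamma))$, and suppose that $\|\beta_0-\beta_*\|$ is bounded. Then, uniformly over such initializations,
\[
\sup_{k\ge1}\E_\eta\big[\|\bar\beta_k-X^\dagger y\|^2\mid X\big]\to0
\qquad\text{and}\qquad
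\sup_{k\ge1}\Big|R_X(\bar\beta_k)-\frac{\sigma^2\gamma}{1-\gamma}\Big|\to0.
\]
\end{theorem}

At these step sizes $\|T\|\to0$, so the convergence condition of \cite[Corollary~3.10]{LSR24} holds. Proposition~\ref{prop:paths}(ii) also applies. For a random unit initial error, the risk of the mean iterate is therefore bounded in $k$, while the expected risk of the algorithm grows exponentially. Under this convergence condition alone, the inequality between the two risks in \cite[Remark~3.12]{LSR24} cannot be reversed, even up to a factor depending on $X$, $B$ and $\alpha$.

\subsection{Asymptotic spectrum under linear scaling}\label{sec:spec}

We now take $\alpha=t/B$. By Proposition~\ref{prop:paths}, this scaling covers the step sizes at which the algorithm is stable. For $\lambda\ge0$, let $t\mapsto f_t(\lambda)$ solve
\begin{equation}\label{eq:ode}
\ddot f+(\lambda+1-\gamma)\dot f+\lambda f=0,\qquad f_0=1,\qquad\dot f_0=-\lambda.
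\end{equation}
In the Marchenko--Pastur bulk, where $\lambda=1+\gamma+2\sqrt\gamma\cos\varphi$ with $0<\varphi<\pi$, the solution is
\[
f_t(\lambda)=e^{-t(1+\sqrt\gamma\cos\varphi)}\Big[\cos(t\sqrt\gamma\sin\varphi)-\frac{\sqrt\gamma+\cos\varphi}{\sin\varphi}\sin(t\sqrt\gamma\sin\varphi)\Big].
\]

\begin{theorem}\label{thm:closed}
For every fixed $t_1>0$,
\[
\sup_{0\le t\le t_1}\|T(t/B)-f_t(W)\|\to0.
\]
Consequently, for fixed $t>0$, we have $\|Z(t/B)-z_t(W)\|\to0$, where $z_t=(1-f_t)/t$. The limiting spectral distribution of $Z(t/B)$ is the image of the Marchenko--Pastur law under $z_t$.
\end{theorem}

The proof is in Appendix~\ref{app:closed}. Equation~\eqref{eq:ode} describes a damped oscillator. Its friction at the lower edge $\lambda=(1-\sqrt\gamma)^2$ is $2(1-\sqrt\gamma)$, which changes sign at $\gamma=1$. This explains the transition in Theorem~\ref{thm:crit}.

\begin{remark}[Limits of shrinkage]
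For fixed $p$ and small step sizes, batching asymptotically shrinks every eigenvalue \cite[Section~3.3.1]{LSR24}. In the proportional regime, \eqref{eq:ode} gives
\[
z_t(\lambda)=\lambda-\tfrac t2\lambda(\lambda-\gamma)+O(t^2).
\]
For small $t$, the map $z_t$ is increasing on the bulk. To first order, it lowers the eigenvalues above $\gamma$ and raises those in $(0,\gamma)$. The latter form a positive fraction of the spectrum exactly when $\gamma>1/4$, so in that range the eigenvalue-by-eigenvalue statement fails.
\end{remark}

\section{Conclusion}

For underparameterized Gaussian data with many mini-batches, we found the exact range of constant step sizes over which the mean iterate of random reshuffling converges, apart from the endpoint. It extends far beyond the stability range of the algorithm. Results about the mean iterate therefore need a separate stability assumption before they can be applied to the iterates.

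Several cases remain open. We have not found the exact critical constant for bounded batch size or for $\gamma>1$, nor the order of $\ac$ at $\gamma=1$. Our formula for the spectrum requires $B\to\infty$ and does not cover two batches. It would also be interesting to treat anisotropic features.

\appendix
\section*{Appendices}
\begin{itemize}
\item Appendix~\ref{app:background} states the known results that we use.
\item Appendix~\ref{app:moment} proves the moment inequality on which the analysis rests.
\item Appendix~\ref{app:proofs} proves the results of Section~3, in order of logical dependence.
\end{itemize}

\section{Background}\label{app:background}

In this list, $c$, $C$ and $C_0$ are positive absolute constants.
\begin{enumerate}
\item[(F1)] The spectral distribution of $W$ tends to the Marchenko--Pastur law $\nu_\gamma$, and its extreme non-zero eigenvalues tend to $\lambda_\pm=(1\pm\sqrt\gamma)^2$ \cite{BS10}. For $\gamma<1$, we have $\int\lambda^{-1}d\nu_\gamma=(1-\gamma)^{-1}$ and $\int\lambda^{-2}d\nu_\gamma=(1-\gamma)^{-3}$. The monic orthogonal polynomials of $\nu_\gamma$ are (see \cite{KMS07}, after rescaling)
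\begin{equation}\label{eq:Q}
Q_0=1,\qquad Q_1=\lambda-1,\qquad Q_{\ell+1}=(\lambda-1-\gamma)Q_\ell-\gamma Q_{\ell-1}\quad(\ell\ge1).
\end{equation}

\item[(F2)] For $m\le p$, all singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$. A centered Gaussian symmetric $d\times d$ matrix $H$ with $\E H_{ab}H_{a'b'}=1_{a=a',b=b'}+1_{a=b',b=a'}$ satisfies $(\E\|H\|^d)^{1/d}\le C_0\sqrt d$ \cite{DS01}.

\item[(F3)] If $M$ is a symmetric $n\times n$ matrix and $u$ is uniform on the unit sphere, then $\Prob(|u^\top Mu-n^{-1}\Tr M|>x\|M\|)\le2e^{-cnx^2}$. There is a set of at most $9^d$ unit vectors such that $\|M\|\le2\max|u^\top Mu|$ over this set for every symmetric $d\times d$ matrix $M$ \cite{Ver18}.

\item[(F4)] (Wick's formula \cite{Jan97}.) The expectation of a product of centered jointly Gaussian variables is the sum, over all pairings, of the products of the paired covariances. The expectation of $\prod_i(G_iG_i'-\E G_iG_i')$ is the same sum restricted to pairings that never pair $G_i$ with $G_i'$.

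\item[(F5)] (Finner \cite{Fin92}.) If events $\mathcal A_i$ are determined by independent variables and each variable is used by at most two events, then $\Prob(\bigcap_i\mathcal A_i)\le\prod_i\Prob(\mathcal A_i)^{1/2}$.

\item[(F6)] (Carbery--Wright \cite{CW01}.) A non-zero polynomial $Y$ of degree at most $d$ in independent standard Gaussians satisfies $\Prob(|Y|\le x(\E Y^2)^{1/2})\le Cd\,x^{1/d}$ for all $x>0$.
\end{enumerate}

\section{A moment inequality for products of distinct mini-batches}\label{app:moment}

Let $\Delta_b=(W_b-I)/B=(X_b^\top X_b-mI)/n$. For $0\le\ell\le B$, define
\[
E_\ell:=\sum_{b_1,\dots,b_\ell\text{ distinct}}\Delta_{b_1}\cdots\Delta_{b_\ell},\qquad
\delta_\ell:=\prod_{i=0}^{\ell-1}\Big(1-\frac iB\Big),
\]
with $E_0=I$ and $\delta_0=1$. Each $E_\ell$ is symmetric. We have $I-\alpha W_b=(1-\alpha)I-B\alpha\Delta_b$, and $\ell$ given batches occur in a given relative order with probability $1/\ell!$. Hence
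\begin{equation}\label{eq:expand}
T(\alpha)=\sum_{\ell=0}^B(1-\alpha)^{B-\ell}\frac{(-B\alpha)^\ell}{\ell!}E_\ell.
\end{equation}
If $\ell\ne\ell'$, every word in $E_\ell E_{\ell'}$ contains some $\Delta_b$ exactly once. Since the $\Delta_b$ are independent and centered,
\begin{equation}\label{eq:orth}
\E\Tr(E_\ell E_{\ell'})=0\qquad(\ell\ne\ell').
\end{equation}
The following estimate is non-asymptotic and holds for every batch size.

\begin{proposition}\label{prop:moment}
Let $\Gamma^{-1}\le\gamma_n\le\Gamma$ and $\eps\in(0,1]$. For $1\le\ell\le B$, we have $p^{-1}\E\Tr E_\ell^2\ge\delta_\ell\gamma_n^\ell$. Moreover, there is $C=C(\eps,\Gamma)$ such that for all integers $q\ge1$ with $Cq\ell\le n$,
\[
\Big(\frac1p\E\Tr E_\ell^{2q}\Big)^{1/(2q)}\le Ce^{\eps\ell}\sqrt{\delta_\ell\gamma_n^\ell}.
\]
\end{proposition}

\begin{proof}
Put $L=2q\ell$ and $K=3/\eps$. We will twice use the inequality $x^j/j!\le e^{x/K}K^j$ for $x\ge0$.

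\emph{Step 1: expansion.}
Consider a polygon with $2L$ sides, whose corners alternate between \emph{feature} corners and \emph{sample} corners. Divide the sample corners into $2q$ consecutive \emph{blocks} of length $\ell$, one for each copy of $E_\ell$. The $2q$ feature corners between blocks are called \emph{junctions}.

A term of $\Tr E_\ell^{2q}$ corresponds to a labeling of the feature corners by $\{1,\dots,p\}$ and the sample corners by $\{1,\dots,n\}$, such that the samples in each block belong to distinct batches. Each side carries the entry of $X$ indexed by its ends. Each sample corner contributes $1/n$ times the centered product of its two sides. By (F4), the expectation is a sum over pairings $\pi$ of the sides in which the two sides at a sample corner are never paired.

Glue paired sides, feature end to feature end and sample end to sample end. The resulting classes of corners are \emph{vertices}, and the \emph{degree} of a vertex is its number of corners. A corner forms a vertex of degree one exactly when its two sides are paired. Let $v_f$ and $v_s$ be the numbers of feature and sample vertices. The glued sides form a connected graph with $L$ edges, so
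\[
g:=L+1-v_f-v_s\in\{0,\dots,L\}.
\]
A labeling contributes to $\pi$ exactly when it is constant on vertices. There are $p^{v_f}n^{v_s}P_\pi$ such labelings, where $P_\pi$ is the probability that independent uniform batch labels on the sample vertices give distinct labels to the corners of each block. Therefore
\begin{equation}\label{eq:wick}
\frac1p\E\Tr E_\ell^{2q}=\sum_\pi\gamma_n^{v_f-1}n^{-g}P_\pi.
\end{equation}
All terms are non-negative. For $q=1$, the pairing that reflects one block onto the other has $v_f=\ell+1$, $g=0$ and $P_\pi=\delta_\ell$. This proves the lower bound.

\emph{Step 2: the number of special corners.}
From now on, consider only pairings with $P_\pi>0$. Then no sample vertex contains two corners of one block. No sample vertex has degree one. A feature vertex of degree one identifies its two neighboring sample corners, so it must be a junction. Thus at most $2q$ vertices have degree one.

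Fix one junction as the root. Call a vertex, and each of its corners, \emph{special} if it contains the root or has degree different from two. Call the others \emph{ordinary}. We have
\[
\sum_v(\deg v-2)=2L-2(L+1-g)=2g-2,
\]
and $d\le3(d-2)$ for $d\ge3$. So the number $j$ of special corners satisfies
\begin{equation}\label{eq:special}
j\le3(2g-2+2q)+2q+2\le6g+8q.
\end{equation}
If $j_f$ of them are feature corners, there are $q\ell-j_f/2$ ordinary feature vertices and between $1$ and $j_f$ special ones. Hence $|v_f-1-q\ell|\le j/2$, and
\begin{equation}\label{eq:gammapower}
\gamma_n^{v_f-1}\le\gamma_n^{q\ell}\Gamma^{j/2}.
\end{equation}

\emph{Step 3: the probability of distinct labels.}
Suppose that block $i$ has $u_i$ special sample corners. Its other corners lie in different vertices, so they receive distinct batch labels with probability $\delta_{\ell-u_i}$. Each ordinary sample vertex is used by exactly two of these events. By (F5), $P_\pi\le\prod_{i=1}^{2q}\delta_{\ell-u_i}^{1/2}$. Since $B\ge\ell$,
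\[
\frac{\delta_{\ell-u}}{\delta_\ell}=\prod_{r=\ell-u}^{\ell-1}\Big(1-\frac rB\Big)^{-1}\le\prod_{r=\ell-u}^{\ell-1}\Big(1-\frac r\ell\Big)^{-1}=\frac{\ell^u}{u!}\le e^{\ell/K}K^u.
\]
As $\sum_iu_i\le j$, we obtain
\begin{equation}\label{eq:Ppi}
P_\pi\le\delta_\ell^q\,e^{q\ell/K}K^{j/2}.
\end{equation}

\emph{Step 4: counting pairings.}
The special corners cut the polygon into $j$ arcs. If $\{c,c'\}$ is an ordinary vertex, the two sides at $c$ are paired with the two sides at $c'$. Following an arc side by side, we see that $\pi$ glues it to an entire arc, in one of the two directions. An arc cannot be glued to itself, since this would pair a side with itself or pair the two sides at an ordinary corner.

Thus $\pi$ is determined by its set of special corners and a gluing of the sides of a $j$-gon in pairs, with a direction for each pair. The vertices of this smaller gluing are the special vertices of $\pi$. Their number is
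\[
(L+1-g)-(2L-j)/2=j/2+1-g.
\]
Let $H$ be the $j\times j$ matrix in (F2). By Wick's formula,
\[
\sum_{\text{gluings of a $j$-gon}}j^{\#\text{vertices}}=\E\Tr H^j\le j(C_0\sqrt j)^j.
\]
So at most $C_0^jj^g$ gluings have $j/2+1-g$ vertices. Since $j\le2L=4q\ell$, the number of pairings $\pi$ with given $(g,j)$ is at most
\begin{equation}\label{eq:count}
\binom{2L}{j}C_0^jj^g\le e^{4q\ell/K}(C_0K)^j(4q\ell)^g.
\end{equation}

\emph{Step 5: summation.}
Let $D=\max\{2,C_0K^{3/2}\Gamma^{1/2}\}$. Insert \eqref{eq:gammapower}, \eqref{eq:Ppi} and \eqref{eq:count} in \eqref{eq:wick}, and sum over $j$ in the range \eqref{eq:special}. This gives, for all $q\ge1$,
\begin{equation}\label{eq:master}
\frac1p\E\Tr E_\ell^{2q}\le2D^{8q}e^{5q\ell/K}(\delta_\ell\gamma_n^\ell)^q\sum_{g=0}^{2q\ell}\Big(\frac{4D^6q\ell}{n}\Big)^g.
\end{equation}
If $8D^6q\ell\le n$, the last sum is at most $2$. Taking $2q$-th roots proves the claim with $C=8D^6$.
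\end{proof}

\begin{corollary}\label{cor:Xi}
Assume \eqref{eq:regime} and fix $\gamma'>\gamma$. Then
\[
\Xi:=\sum_{\ell=0}^B\frac{\|E_\ell\|}{\sqrt{\delta_\ell(\gamma')^\ell}}\qquad\text{satisfies}\qquad\E\,\Xi^4=O(1).
\]
\end{corollary}

\begin{proof}
Choose $\eps\in(0,1]$ with $e^{6\eps}\gamma<\gamma'$. For $1\le\ell\le B$, take $q=1+\lceil\log p/(\eps\ell)\rceil\ge2$. Then $q\ell\le2B+\eps^{-1}\log p=o(n)$ and $p^{1/(2q)}\le e^{\eps\ell}$. For large $n$, Proposition~\ref{prop:moment} gives
\[
(\E\|E_\ell\|^4)^{1/4}\le(\E\Tr E_\ell^{2q})^{1/(2q)}\le Ce^{2\eps\ell}\sqrt{\delta_\ell\gamma_n^\ell}\le Ce^{-\eps\ell}\sqrt{\delta_\ell(\gamma')^\ell}.
\]
Now sum over $\ell$, using the triangle inequality in $L^4$.
\end{proof}

\section{Technical proofs for the mean iterate}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:rho}}

Continuity and convexity follow from \eqref{eq:rho}, and $\rho_\gamma(0)=1$ because $se^{(1-s^2)/2}$ increases on $[0,1]$. For $\alpha>0$, the expression in \eqref{eq:rho} is strictly log-concave in $s$. Its maximizer is the unique $s\in[0,1)$ with
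\begin{equation}\label{eq:stationary}
|1-\alpha|=s\big(|1-\alpha|s+\alpha\sqrt\gamma\big).
\end{equation}
If $\gamma\ge1$, the value at $s=1$ is at least one, so the maximum exceeds one.

Let $\gamma<1$. Taking $s=\sqrt\gamma$ shows that $\rho_\gamma(\alpha)\ge\sqrt{\gamma e^{1-\gamma}}$. Equality holds at $\alpha=1-\gamma$, where this $s$ solves \eqref{eq:stationary}. Since $\gamma e^{1-\gamma}<1$ and $\rho_\gamma(\alpha)\to\infty$ as $\alpha\to\infty$, convexity gives the existence of $\alpha_*$. At $\alpha=\alpha_*$, put $x=1-s^2$. Then $|1-\alpha|s+\alpha\sqrt\gamma=e^{-x/2}$, and \eqref{eq:stationary} yields $|1-\alpha|=se^{-x/2}$ and $\alpha\sqrt\gamma=xe^{-x/2}$. This is \eqref{eq:curve}. The sign is determined by $\rho_\gamma(1)=\sqrt{e\gamma}$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

The size of the $\ell$th term of \eqref{eq:expand} is measured by
\[
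c_\ell(\gamma):=|1-\alpha|^{B-\ell}\frac{(B\alpha)^\ell}{\ell!}\sqrt{\delta_\ell\gamma^\ell}=\binom B\ell|1-\alpha|^{B-\ell}(\alpha\sqrt\gamma)^\ell\delta_\ell^{-1/2},
\]
with the convention $0^0=1$. Put $s=\sqrt{1-\ell/B}$. Since $-\log\delta_\ell\le-B\int_0^{\ell/B}\log(1-u)\,du$, we have $\delta_\ell^{-1/2}\le e^{B(1-s^2)/2}s^{B-\ell}$. Thus, for every $\alpha\ge0$,
\begin{equation}\label{eq:cl}
c_\ell(\gamma)\le e^{B(1-s^2)/2}\binom B\ell(|1-\alpha|s)^{B-\ell}(\alpha\sqrt\gamma)^\ell
\le e^{B(1-s^2)/2}\big(|1-\alpha|s+\alpha\sqrt\gamma\big)^B\le\rho_\gamma(\alpha)^B.
\end{equation}
For fixed $\alpha>0$, let $s_*$ solve \eqref{eq:stationary} and take $\ell=\lfloor(1-s_*^2)B\rfloor$. Equation~\eqref{eq:stationary} gives $s_*^2=|1-\alpha|s_*/(|1-\alpha|s_*+\alpha\sqrt\gamma)$, so this $\ell$ is asymptotically the mode of the binomial sum used in \eqref{eq:cl}. By Stirling's formula, each inequality there loses only a factor $e^{o(B)}$. Hence
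\begin{equation}\label{eq:clmax}
\max_\ell c_\ell(\gamma)=\rho_\gamma(\alpha)^Be^{o(B)}.
\end{equation}

\emph{Upper bound.}
For $\gamma'>\gamma$, \eqref{eq:expand} and \eqref{eq:cl} give
\begin{equation}\label{eq:upper}
\|T(\alpha)\|\le\Xi\,\rho_{\gamma'}(\alpha)^B\qquad\text{simultaneously for all }\alpha\ge0.
\end{equation}
By Corollary~\ref{cor:Xi}, letting $\gamma'\downarrow\gamma$ proves the upper bound.

\emph{Lower bound.}
Let $Y=p^{-1}\Tr T^2\le\|T\|^2$ and $\rho=\rho_\gamma(\alpha)$. By \eqref{eq:orth}, Proposition~\ref{prop:moment} and \eqref{eq:clmax},
\[
\E Y\ge\max_\ell c_\ell(\gamma_n)^2=\rho^{2B}e^{o(B)}.
\]
Since \eqref{eq:upper} holds for every $\gamma'>\gamma$, we also have $\E Y^2\le\rho^{4B}e^{o(B)}$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
\Prob\big(Y\ge\tfrac12\E Y\big)\ge\frac{(\E Y)^2}{4\,\E Y^2}\ge e^{-o(B)}.
\end{equation}

Next we show that $F=\log Y$ concentrates. The variable $Y$ is a polynomial in $X$ that equals $1$ at $X=0$, so $F$ is integrable by (F6). For almost every value of the other batches, $Y$ is a non-zero polynomial of degree at most four in $X_b$. Write $\E_b$ and $\Prob_b$ for integration over $X_b$ alone. By (F6) and Markov's inequality,
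\[
\Prob_b\big(|F-\tfrac12\log\E_bY^2|>x\big)\le Ce^{-x/4}.
\]
It follows that $\E_be^{\xi(F-\E_bF)}\le e^{C'\xi^2}$ for $|\xi|\le c$, with absolute constants $c$ and $C'$.

The martingale that reveals one batch at a time has increments $D_b=\E[F-\E_bF\mid X_1,\dots,X_b]$. By Jensen's inequality, $\E[e^{\xi D_b}\mid X_1,\dots,X_{b-1}]\le e^{C'\xi^2}$. Therefore $\E e^{\xi(F-\E F)}\le e^{C'B\xi^2}$ for $|\xi|\le c$, and for each $\eps>0$ there is $c_\eps>0$ with
\begin{equation}\label{eq:conc}
\Prob(|F-\E F|\ge\eps B)\le2e^{-c_\eps B}.
\end{equation}
If $\E F\le2B\log\rho-2\eps B$ along a subsequence, then the event in \eqref{eq:PZ} would eventually imply $F-\E F\ge\eps B$, contradicting \eqref{eq:conc}. So $\E F\ge2B\log\rho-o(B)$. Applying \eqref{eq:conc} once more gives $Y^{1/(2B)}\ge\rho-o_\Prob(1)$. Together with the upper bound, this proves both limits. \qed

\subsection{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

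For matrices, $o_\Prob(1)$ will refer to the operator norm.

\begin{lemma}\label{lem:poly}
For every fixed $\ell$, we have $E_\ell=Q_\ell(W)+o_\Prob(1)$, with $Q_\ell$ as in \eqref{eq:Q}.
\end{lemma}

\begin{proof}
We first show that $E_\ell$ is close to some monic polynomial in $W$, and then identify it by orthogonality.

\emph{Step 1: a block estimate.}
For fixed $d\ge0$, the quantity $\kappa_d=n^{-1}\Tr W^{d+1}$ converges to a constant by (F1). Put
\[
G^{(d)}_{ab}=\frac1nX_aW^dX_b^\top-\kappa_d1_{a=b}I_m,\qquad\eps_n=\sqrt{\frac{m+\log n}{n}}\to0.
\]
The matrix $XW^dX^\top/n$ has an orthogonally invariant law, norm $O_\Prob(1)$, and normalized trace $\kappa_d$. Condition on its eigenvalues and apply (F3) on the coordinate subspace of each pair of batches. A union bound over at most $B^29^{2m}$ vectors gives
\begin{equation}\label{eq:blocks}
\max_{a,b}\|G^{(d)}_{ab}\|=O_\Prob(\eps_n).
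\end{equation}

\emph{Step 2: sums with repeated indices.}
Let $A_b=X_b^\top X_b/n$, so that $\sum_bA_b=W$. A \emph{word sum} of length $L$ and degree $L+\sum_id_i$ is a matrix
\[
S=\sum_{b_1,\dots,b_r=1}^BW^{d_0}A_{a_1}W^{d_1}\cdots A_{a_L}W^{d_L},\qquad a_i=b_{w(i)},
\]
where the exponents $d_i$ and the surjection $w:\{1,\dots,L\}\to\{1,\dots,r\}$ are fixed. If $r=L$, then $S$ is the power of $W$ of the same degree. We claim that if $r<L$, then $S=h(W)+o_\Prob(1)$ for a deterministic polynomial $h$ of strictly smaller degree.

We use induction on $L$. If an index occurs only once, summing over it gives a shorter word sum with the same degree and the same value of $L-r$. Otherwise $L\ge2r$. Write
\[
S=\frac1nW^{d_0}\sum_{b_1,\dots,b_r}X_{a_1}^\top\Big[\prod_{i=1}^{L-1}\frac1nX_{a_i}W^{d_i}X_{a_{i+1}}^\top\Big]X_{a_L}W^{d_L},
\]
and let $S^\circ$ be obtained by replacing the $i$th factor in brackets by $G^{(d_i)}_{a_ia_{i+1}}$ for all $i$. Replacing such a factor by $1_{a_i=a_{i+1}}I_m$ merges two consecutive letters. So, on expanding, $S-S^\circ$ is a linear combination of word sums of smaller length and degree, whose coefficients are products of the $\kappa_d$ up to sign. These are covered by induction.

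Finally, $S^\circ=W^{d_0}X^\top MXW^{d_L}/n$ for a $B\times B$ block matrix $M$. By \eqref{eq:blocks}, the largest sum of block norms in a row or column of $M$ is $O_\Prob(B^{r-1}\eps_n^{L-1})$. By the Schur test, this also bounds $\|M\|$. For large $n$,
\[
B^{r-1}\eps_n^{L-1}\le\eps_n(B\eps_n^2)^{r-1}=\eps_n\Big(1+\frac{\log n}{m}\Big)^{r-1}\to0,
\]
as one sees by treating $m\ge\log n$ and $m<\log n$ separately. Thus $S^\circ=o_\Prob(1)$, and the claim follows.

\emph{Step 3: identification.}
Let $F_j=\sum_{\text{distinct}}A_{b_1}\cdots A_{b_j}$. By inclusion--exclusion over coincidences of indices, $F_j-W^j$ is a fixed linear combination of word sums of degree $j$ with $r<L=j$. Since $\Delta_b=A_b-I/B$,
\[
E_\ell=\sum_{j=0}^\ell(-1)^{\ell-j}\binom\ell j\frac{\delta_\ell}{\delta_j}F_j,
\]
and $\delta_\ell/\delta_j\to1$. Hence $E_\ell=h_\ell(W)+o_\Prob(1)$ for a deterministic monic polynomial $h_\ell$ of degree $\ell$.

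By (F1), $p^{-1}\Tr(E_\ell E_{\ell'})\to\int h_\ell h_{\ell'}\,d\nu_\gamma$. These variables are bounded by a constant times $\Xi^2$, so they are uniformly integrable by Corollary~\ref{cor:Xi}. By \eqref{eq:orth}, the integral vanishes for $\ell\ne\ell'$. Therefore $h_\ell=Q_\ell$.
\end{proof}

Now put $\alpha=t/B$ in \eqref{eq:expand}. For $t\le t_1\le B$, the $\ell$th term has norm at most $\Xi(t_1\sqrt{\gamma'})^\ell/\ell!$. Also, $|Q_\ell|$ grows at most exponentially in $\ell$ on bounded sets. Truncating the series and applying Lemma~\ref{lem:poly}, we obtain, uniformly in $t\le t_1$,
\[
T(t/B)=e^{-t}u_t(W)+o_\Prob(1),\qquad u_t(\lambda):=\sum_{\ell\ge0}\frac{(-t)^\ell}{\ell!}Q_\ell(\lambda).
\]
By \eqref{eq:Q}, $\ddot u+(\lambda-1-\gamma)\dot u+\gamma u=0$, with $u_0=1$ and $\dot u_0=1-\lambda$. So $e^{-t}u_t$ solves \eqref{eq:ode}. The statements about $Z$ follow from \eqref{eq:rec} and (F1). \qed

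\subsection{Proof of Proposition~\ref{prop:paths}}\label{app:paths}

Apply (F2) with $x=2\sqrt{\log n}$ to each batch. Since $m/p\to0$, with high probability every $W_b$ has exactly $m$ non-zero eigenvalues, all equal to $(1+o(1))\gamma B$ uniformly.

In case (i), $0\preceq\alpha W_b\prec2I$. Thus $I-\alpha W_b$ strictly shortens $v$ unless $X_bv=0$, in which case it fixes $v$. A product over an epoch therefore shortens $v$ unless $Xv=0$. It preserves the row space, so it is a strict contraction there. The same holds for the average $T$.

In case (ii), the product over any epoch has determinant of absolute value at least $(1+\eps/2)^{mB}=\theta^p$. So $\beta_k-\beta_*=M_k(\beta_0-\beta_*)+v_k$, where $|\det M_k|\ge\theta^{pk}$ and $v_k$ does not depend on $\beta_0$. The set of $\beta_0$ with $\|\beta_k\|\le\theta^{k/2}$ has volume at most $\theta^{-pk/2}$ times that of the unit ball. The Borel--Cantelli lemma gives the first claim. The average in the second claim is at least $\|M_k\|_F^2/p\ge|\det M_k|^{2/p}\ge\theta^{2k}$. \qed

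\subsection{Proof of Theorem~\ref{thm:crit}}\label{app:crit}

(i) Here $P=I$ almost surely for large $n$. For fixed $\alpha>\alpha_*$, Theorem~\ref{thm:rate} gives $\ac\le\alpha$ with high probability.

Conversely, fix $\bar\alpha\in(0,\alpha_*)$ and choose $\gamma'>\gamma$ with $\rho_{\gamma'}(\bar\alpha)<1$. By convexity, $\rho_{\gamma'}(\alpha)\le1-c\alpha$ on $[0,\bar\alpha]$ for some $c>0$. Then \eqref{eq:upper} gives
\begin{equation}\label{eq:decay}
\|T(t/B)\|\le\Xi e^{-ct},\qquad0\le t\le B\bar\alpha.
\end{equation}
Fix $t_1>1/\gamma$. We show that $\|T(t/B)\|<1$ on three ranges of $t$.

For $0<t\le1/\gamma$, this holds with high probability by Proposition~\ref{prop:paths}(i). For $t_1\le t\le B\bar\alpha$, it follows from \eqref{eq:decay} outside an event of probability $O(e^{-4ct_1})$. For the middle range, let $\lambda>0$ and $w=\dot f+\lambda f$. By \eqref{eq:ode}, $\dot w=-\gamma\lambda f-(1-\gamma)w$ and $w_0=0$, so
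\[
\frac{d}{dt}\Big(f^2+\frac{w^2}{\gamma\lambda}\Big)=-2\lambda f^2-\frac{2(1-\gamma)}{\gamma\lambda}w^2.
\]
This derivative is non-positive, and it is negative at $t=0$. Hence $|f_t(\lambda)|<1$ for all $t,\lambda>0$. By compactness, $|f|$ is bounded away from one on $[1/\gamma,t_1]\times[\lambda_-/2,2\lambda_+]$. Theorem~\ref{thm:closed} and (F1) now cover the middle range. Letting $n\to\infty$ and then $t_1\to\infty$ gives $\Prob(\ac\ge\bar\alpha)\to1$.

(ii) The lower bound is Proposition~\ref{prop:paths}(i). At the lower edge, the solution of \eqref{eq:ode} is
\[
f_t(\lambda_-)=e^{(\sqrt\gamma-1)t}\big(1-(\gamma-\sqrt\gamma)t\big),
\]
which is less than $-1$ at $t=2/(\gamma-\sqrt\gamma)$. By (F1) and Theorem~\ref{thm:closed}, $\|T(t/B)\|>1$ with high probability. Since $T$ is the identity on the nullspace of $X$, also $\|T(t/B)P\|>1$. \qed

\subsection{Proof of Proposition~\ref{prop:bounded}}

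In the proofs of the statements concerned, $m\to\infty$ was used only through Corollary~\ref{cor:Xi}, to ensure that $Cq\ell\le n$. Fix $\gamma'>\gamma$, with $\gamma'<1$ if $\gamma<1$. The proof of that corollary still applies if the sum defining $\Xi$ is restricted to $\ell\le c_1n$, for a small constant $c_1>0$.

For $c_1n<\ell\le B\le n$, inequality \eqref{eq:master} with $q=1$ gives $\E\|E_\ell\|^2\le pC_1^\ell\le C_2^\ell$. By Markov's inequality and a union bound, with high probability $\|E_\ell\|\le C_3^\ell$ for all these $\ell$. For $\alpha\le\alpha_1:=\min\{1,c_1/(2eC_3)\}$, their total contribution to \eqref{eq:expand} is at most
\[
\sum_{\ell>c_1n}\Big(\frac{eB\alpha C_3}{\ell}\Big)^\ell\le\sum_{\ell>c_1n}2^{-\ell}\to0.
\]
So these terms can be discarded in the proof of Theorem~\ref{thm:closed}, and \eqref{eq:upper} holds uniformly on $[0,\alpha_1]$ up to an additive $o_\Prob(1)$. The proofs of Proposition~\ref{prop:paths} and Theorem~\ref{thm:crit}(ii) are unchanged. For $\gamma<1$, the three-range argument of Appendix~\ref{app:crit} applies to any fixed $\bar\alpha<\min\{\alpha_1,\alpha_*(\gamma')\}$. \qed

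\subsection{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

By \eqref{eq:rec},
\[
\bar\beta_k-X^\dagger y=T^k(\beta_0-\beta_*)+\big[(I+T+\dots+T^{k-1})N-X^\dagger\big]\eta.
\]
Theorem~\ref{thm:rate} gives $\|T\|\to0$, and (F1) gives $\|X^\dagger\|_F^2\to\gamma/(1-\gamma)$. Since $R_X(X^\dagger y)=\sigma^2\|X^\dagger\|_F^2$, both claims follow once we show that $\|N-X^\dagger\|_F\to0$.

Using $NX=I-T$, write
\[
N=(I-T)X^\dagger+N_\perp,\qquad N_\perp=N(I-XX^\dagger).
\]
The two terms are orthogonal in the Frobenius inner product. By Fatou's lemma, $\liminf\E\|(I-T)X^\dagger\|_F^2\ge\gamma/(1-\gamma)$. It therefore suffices to prove that $\E\|N\|_F^2\to\gamma/(1-\gamma)$, since this forces $\E\|N_\perp\|_F^2\to0$.

The matrix $\Pi_b$ is independent of $X_b$, so \eqref{eq:N} gives
\begin{equation}\label{eq:EN}
\E\|N\|_F^2=\frac1n\E\|B\alpha\Pi_B\|_F^2.
\end{equation}
Let $T_-$, $W_-$ and $\Xi_-$ be the analogues of $T$, $W$ and $\Xi$ for the first $B-1$ batches. These data also satisfy \eqref{eq:regime}, with the same $\gamma$. Comparing coefficients in \eqref{eq:N}, we find
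\[
(B-1)\alpha\Pi_B=\int_0^{(B-1)\alpha}T_-\Big(\frac{t}{B-1}\Big)\,dt.
\]
By \eqref{eq:decay} with $\bar\alpha=\alpha$, the integrand has norm at most $\Xi_-e^{-ct}$. On bounded intervals it equals $f_t(W_-)+o_\Prob(1)$, by Theorem~\ref{thm:closed}.

Since $\gamma<1$, the coefficients in \eqref{eq:ode} are positive. So $f_t(\lambda)$ and $\dot f_t(\lambda)$ decay exponentially, uniformly for $\lambda$ in compact subsets of $(0,\infty)$. Integrating \eqref{eq:ode} gives $\int_0^\infty f_t(\lambda)\,dt=(1-\gamma)/\lambda$. Hence
\[
B\alpha\Pi_B=(1-\gamma)W_-^{-1}+o_\Prob(1).
\]
Moreover, $\|B\alpha\Pi_B\|\le2\Xi_-/c$, which is bounded in $L^4$. We may therefore pass to the limit in \eqref{eq:EN}, and (F1) gives
\[
\E\|N\|_F^2\to\gamma(1-\gamma)^2\int\lambda^{-2}\,d\nu_\gamma=\frac{\gamma}{1-\gamma},
\]
as required. \qed

\end{document}
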